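\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\title{Bipartite rigidity of multitriangulations via pipe dreams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\OvAss}[2]{\overline{\mathcal{A}\mathit{ss}}_{#1}(#2)}

\begin{document}

\begin{abstract}
Crespo Ruiz proved that the reduced bipartization of a $k$-triangulation is a basis of the generic bipartite hyperconnectivity matroid in dimension $k$, and is independent for generic bar-and-joint rigidity. The proof relies on Gr\"obner bases of Pfaffian and determinantal ideals. We prove the theorem, and its extension to all Ferrers diagrams, by elementary linear algebra. A self-stress satisfies a square linear system indexed by the crosses of a pipe dream, and the diagonal term of the determinant of that system cannot cancel.

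We also give a short proof that bipartite rigidity in the moment curve does not realize the multiassociahedron as a fan if $k\ge3$ and $n\ge\max\{12,2k+5\}$. The original statement includes the cases $n=2k+4$, $k\ge 4$ as well. We show that the argument given for them uses a reversed inequality, and we leave them undecided.
\end{abstract}

\maketitle

\section{Introduction}

A triangulation of a convex $n$-gon is a maximal set of edges no two of which cross. If we forbid only sets of $k+1$ mutually crossing edges, the maximal sets are the \emph{$k$-triangulations}. We assume $n\ge 2k+1$ throughout. An edge of cyclic length at most $k$ belongs to every $k$-triangulation, and we call it \emph{irrelevant}. With these edges removed, the $k$-triangulations are the facets of a simplicial sphere $\OvAss{k}{n}$, the \emph{multiassociahedron}. For $k=1$ it is dual to the associahedron, and Jonsson conjectured that it is always polytopal (see \cite[Conjecture 1.1]{CR}).

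Crespo Ruiz and Santos \cite{CRSrig} proposed the rows of a rigidity matrix as the rays of a fan realizing $\OvAss{k}{n}$. In \cite{CR}, Crespo Ruiz developed a bipartite version of this idea. The \emph{bipartization} of a graph on $[n]$ has an edge $(i,n+1-j)\in[n]\times[n]$ for each original edge $\{i,j\}$ with $i<j$. The \emph{reduced bipartization} keeps only the edges in $[n-k-1]\times[n-k-1]$. To get a complete fan, every facet must first of all give a linear basis. The first main result of \cite{CR} says that this holds generically.

\begin{theorem}[{\cite[Theorem 1.7]{CR}}]\label{thm:main}
Let $T$ be the reduced bipartization of a $k$-triangulation. Then $T$ is a basis of the generic bipartite hyperconnectivity matroid in dimension $k$. It is also independent in the generic bar-and-joint rigidity matroid in dimension $k$.
\end{theorem}

The proof in \cite{CR} identifies the first matroid with the algebraic matroid of a determinantal variety. It then expresses the relevant ideal as an initial ideal of a Pfaffian ideal, and transfers to it a Gr\"obner basis from \cite{CRSpf}. One can use instead the antidiagonal Gr\"obner bases of Knutson and Miller \cite[Theorem B]{KM}. For rectangular diagrams the classical theory of determinantal ideals suffices \cite[Theorem 7.1]{NT}. Each of these routes rests on a Gr\"obner basis theorem.

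\subsection*{Summary of methods and results}

Our purpose is to prove Theorem~\ref{thm:main} directly, with no ideals or varieties. The proof also gives the version for arbitrary Ferrers diagrams \cite[Theorem 4.5 and Corollary 4.6]{CR}. The only result we quote is the number of edges of a maximal crossing-free graph, and it serves only to pass from ``independent'' to ``basis''.

We draw pipes through the diagram that cross only at non-edges of $T$. After a triangular change of coordinates, a self-stress has at most one unknown for each cross. It also satisfies one equation for each cross, since it vanishes at non-edges. By looking at one extremal cross, we show that this square system is nonsingular.

The pipes are not new. Their relation to multitriangulations is due to Pilaud and Pocchiola \cite{PP} and Stump \cite{Stump}. Serrano and Stump \cite{SS} extended it to Ferrers diagrams, using the duality between pipe dreams and antidiagonals \cite{KM,JM}. We prove the small part that we need, by the combing rule and counting argument of Tiskin's seaweed algorithm \cite{Tiskin}. Writing self-stresses as tensors is standard too; see \cite[Theorem 3.7]{CR} and \cite[Theorem 1.1]{BDGGL}. The step that we have not found in the literature is Lemma~\ref{lemma:det}, which replaces the Gr\"obner basis.

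The second main result of \cite{CR} is an obstruction for points in the moment curve. We obtain the following form of it from one explicit family of self-stresses.

\begin{theorem}\label{thm:nofan}
Let $k=3$ and $n\ge12$, or $k\ge4$ and $n\ge 2k+5$. For all parameters $t_1<\dots<t_{n-k-1}$ and $t'_1<\dots<t'_{n-k-1}$ in the moment curve, the rows of the bipartite rigidity matrix $P_k(\bt)$ fail to realize $\OvAss{k}{n}$ as a fan.
\end{theorem}

This falls short of \cite[Theorem 1.14]{CR}, which also asserts the cases $n=2k+4$, $k\ge4$. However, the proof given there for $k\ge4$ uses an inequality in the wrong direction (Remark~\ref{rem:gap}). Theorem~\ref{thm:nofan} repairs it for $n\ge 2k+5$. We do not know whether the assertion is true for $n=2k+4$. This has no bearing on Theorem~\ref{thm:main}.

\subsection*{Structure of the paper}

Sections~\ref{sec:multi} and~\ref{sec:hyper} fix the notation for diagrams and self-stresses. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Section~\ref{sec:real}, which is independent of it, proves Theorem~\ref{thm:nofan}.

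\section{Multitriangulations}\label{sec:multi}

We draw an edge $(a,b)\in[n_1]\times[n_2]$ of a bipartite graph as the \emph{cell} in row $a$ and column $b$ of a matrix, with row $1$ at the top. A \emph{Ferrers diagram} is a set $S\subset[n_1]\times[n_2]$ that contains the rectangle $[a]\times[b]$ whenever it contains $(a,b)$.

An \emph{antidiagonal} is a set of cells $(a_1,b_1),\dots,(a_m,b_m)$ with $a_1<\dots<a_m$ and $b_1>\dots>b_m$. It is an \emph{$m$-crossing} of $S$ if it lies in a rectangle contained in $S$, that is, if $(a_m,b_1)\in S$. A subset of $S$ with no $(k+1)$-crossing is \emph{$(k+1)$-free}.

Edges $\{i_1,j_1\},\dots,\{i_m,j_m\}$ of the $n$-gon cross mutually when they can be labelled so that $i_1<\dots<i_m<j_1<\dots<j_m$. After bipartizing, this says that they form an antidiagonal with $a_m+b_1\le n$. So reduced bipartizations of $k$-triangulations are $(k+1)$-free in the Ferrers diagram
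\[
S_k(n):=\{(a,b)\in[n-k-1]^2 : a+b\le n\}.
\]

\begin{theorem}\label{thm:count}\leavevmode
\begin{enumerate}
\item \textup{(\cite{Naka,DKM})} A $k$-triangulation of the $n$-gon has $k(2n-2k-1)$ edges.
\item \textup{(\cite{Jonsson})} If a Ferrers diagram $S\subset[n_1]\times[n_2]$ contains $(k,n_2)$ and $(n_1,k)$, then its maximal $(k+1)$-free subsets have $k(n_1+n_2)-k^2$ cells.
\end{enumerate}
\end{theorem}

Reducing a bipartization discards the edges among the first $k+1$ vertices of the polygon and those among the last $k+1$. These are $k(k+1)$ irrelevant edges. Hence the graph $T$ of Theorem~\ref{thm:main} has $k(n_1+n_2)-k^2$ edges, where $n_1=n_2=n-k-1$.

\section{Bipartite hyperconnectivity}\label{sec:hyper}

Give a vector $p_a\in\R^k$ to each row and a vector $q_b\in\R^k$ to each column. A \emph{self-stress} is a real $n_1\times n_2$ matrix $\omega$ such that
\begin{equation}\label{eq:stress}
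\sum_a\omega_{ab}\,p_a=0\quad\text{for all } b,
\qquad
\sum_b\omega_{ab}\,q_b=0\quad\text{for all } a.
\end{equation}
These are the linear dependences among the rows of the bipartite hyperconnectivity matrix \cite{Kalai,KNN}. So a set of cells is \emph{independent} if it supports no nonzero self-stress. Independence amounts to the nonvanishing of a minor. Therefore a set that is independent for one choice of vectors is independent for generic vectors, that is, in the \emph{generic} matroid. The same is true of bar-and-joint rigidity.

\begin{lemma}\label{lemma:reduce}
Let $T$ be independent in the generic bipartite hyperconnectivity matroid in dimension $k$.
\begin{enumerate}
\item If $n_1,n_2\ge k$ and $|T|=k(n_1+n_2)-k^2$, then $T$ is a basis.
\item $T$ is independent for generic bar-and-joint rigidity in dimension $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The tensor product of a dependence among the $p_a$ and one among the $q_b$ is a self-stress. So the rank of the matroid is at most $n_1n_2-(n_1-k)(n_2-k)=|T|$.

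(2) We argue as in \cite[Theorem 4.4]{CRSmom}. Rescaling the vectors only rescales the rows and columns of self-stresses. So $T$ is independent for some vectors whose last coordinates all equal $1$. Place the joints at the points $p_a$ and $q_b+e_k$, where $e_k=(0,\dots,0,1)$. A bar-and-joint self-stress $\omega$ on $T$ satisfies
\[
\sum_b\omega_{ab}(q_b+e_k-p_a)=0\quad\text{for all } a.
\]
The last coordinate gives $\sum_b\omega_{ab}=0$, and hence $\sum_b\omega_{ab}q_b=0$. The same applies to columns. So $\omega$ satisfies \eqref{eq:stress}, and it is zero.
\end{proof}

\section{Hyperconnectivity of bipartized multitriangulations}\label{sec:main}

By Theorem~\ref{thm:count} and Lemma~\ref{lemma:reduce}, the next statement implies both Theorem~\ref{thm:main} and its version for Ferrers diagrams.

\begin{theorem}\label{thm:ferrers}
Every $(k+1)$-free subset $T$ of a Ferrers diagram $S\subset[n_1]\times[n_2]$ is independent in the generic bipartite hyperconnectivity matroid in dimension $k$.
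\end{theorem}

\subsection{The pipe dream of a $(k+1)$-free graph}

Call a cell $(a,b)$ \emph{open} if it lies in $S\setminus T$ and $a+b>k+1$. All other cells are \emph{closed}.

Let $N=n_1+n_2+k$. We draw pipes $1,\dots,N$, which move right and up through the cells with $a+b\le N+1$. Pipe $i$ enters row $i$ from the left. We fill in the columns from left to right, each from the bottom up. A cell with $a+b=N+1$ receives only a pipe from the left, which turns up. Every other cell receives one pipe from the left and one from below, and we apply this rule:

\begin{quote}
If the cell is open and the pipe from the left has the smaller label, both pipes go straight, and the cell is called a \emph{cross}. Otherwise both turn: the one from the left goes up, and the one from below goes right.
\end{quote}

In particular, at an open cell the larger label always goes up. Let $w(i)$ be the column at whose top pipe $i$ ends. Then $w$ is a permutation of $[N]$.

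Of two pipes $i<l$, pipe $i$ starts on the upper left side of the other. They change sides only at a cross, and the rule allows a cross only while the smaller label is on the upper left side. This gives:

\begin{quote}
$(*)$\quad Pipes $i<l$ cross at most once, with $i$ horizontal and $l$ vertical. They do cross if $w(i)>w(l)$.
\end{quote}

The next lemma is the only place where we use that $T$ is $(k+1)$-free.

\begin{lemma}\label{lemma:pipes}
If $i\le k$, then $w(i)=i$. If $i>k$, then $(i,w(i))\notin S$.
\end{lemma}

\begin{proof}
A pipe $i\le k$ zigzags through the closed cells with $a+b\in\{i,i+1\}$, so it ends in column $i$.

Let $i>k$, so that $w(i)>k$, and suppose that $R=[i]\times[w(i)]$ is contained in $S$. Call the pipes $1,\dots,i$ \emph{small} and the others \emph{large}. The pipes entering $R$ from the left are small, and those entering it from below are large.

For $1\le a\le i+1$ and $0\le b\le w(i)$, let $R_{ab}=\{a,\dots,i\}\times[b]$. Let $h(a,b)$ be the number of small pipes that leave $R_{ab}$ through its top, which is zero if $R_{ab}$ is empty. As many small pipes enter $R_{ab}$ as there are exits on its right side. So $h(a,b)$ also counts the large pipes that leave on the right.

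We claim that $R_{ab}$ contains an antidiagonal of $h(a,b)$ closed cells, and use induction on the size of $R_{ab}$. Let $L$ and $B$ be the pipes that enter the cell $(a,b)$ from the left and from below, and let $U$ be the one that goes up. Put $m=h(a+1,b-1)$. With brackets denoting indicators,
\begin{align*}
h(a+1,b)&=m+[B\text{ is small}],\\
h(a,b-1)&=m+[L\text{ is large}],\\
h(a,b)&=m+[L\text{ is large}]+[U\text{ is small}].
\end{align*}
If $(a,b)$ is closed, then $U=L$ and $h(a,b)=m+1$. We add $(a,b)$ to the antidiagonal of $R_{a+1,b-1}$. If $(a,b)$ is open, then $U=\max\{L,B\}$. So $h(a,b)$ equals $h(a,b-1)$ when $L$ is large, and $h(a+1,b)$ when $L$ is small. We keep the antidiagonal of that smaller rectangle. This proves the claim.

The pipes $1,\dots,k$ and $i$ leave $R$ through its top, so $R$ contains an antidiagonal of $k+1$ closed cells. Its $r$-th cell has $a\ge r$ and $b\ge k+2-r$, hence $a+b>k+1$. A closed cell of $S$ with this property belongs to $T$. So $T$ has a $(k+1)$-crossing, a contradiction.
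\end{proof}

\subsection{A determinant indexed by the crosses}

For a cross $c=(a_c,b_c)$, let $i_c$ be the row where its horizontal pipe starts, and $j_c$ the column where its vertical pipe ends. Then $i_c\ge a_c$ and $j_c\ge b_c$. By $(*)$, different crosses have different pairs $(i_c,j_c)$.

Let $X=(x_{ai})$ and $Y=(y_{bj})$ be upper triangular $N\times N$ matrices, with distinct indeterminates on and above the diagonal.

\begin{lemma}\label{lemma:det}
The square matrix $M$ with rows and columns indexed by the crosses, and with entries $M_{cd}=x_{a_c i_d}\,y_{b_c j_d}$, has nonzero determinant.
\end{lemma}

\begin{proof}
The product $\prod_c M_{cc}$ is a nonzero monomial. We show that no other term of the determinant gives this monomial. Suppose that a permutation $\sigma\ne\mathrm{id}$ does, and let $D$ be the set of crosses that it moves. Cancelling the factors of the fixed crosses gives
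\[
\prod_{c\in D}M_{c,\sigma(c)}=\prod_{c\in D}x_{a_c i_c}\,y_{b_c j_c}.
\]
Let $c=(a,b)$ be the lowest of the leftmost crosses in $D$, and let $d=\sigma(c)\in D\setminus\{c\}$. Let $H$ and $V$ be the horizontal and vertical pipes of $d$. Both $x_{a i_d}$ and $y_{b j_d}$ must occur on the right-hand side, which tells us two things.
\begin{itemize}
\item $H$ is the horizontal pipe of a cross of $D$ in row $a$. That cross is $c$ or lies to its right. So, up to its exit from column $b$, the pipe $H$ stays in row $a$ or below.
\item $V$ is the vertical pipe of a cross of $D$ in column $b$. That cross is $c$ or lies above it. So $V$ leaves column $b$ strictly above row $a$, possibly through the top.
\end{itemize}
Since $H$ starts above $V$, the two pipes have crossed by the time they leave column $b$. By $(*)$ they cross only at $d$. Thus $d$ lies weakly to the left of $c$ and weakly below it. By the choice of $c$ we get $d=c$, a contradiction.
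\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ferrers}]
Give the indeterminates real values that make $X$, $Y$ and $M$ invertible. Let $p_a$ consist of the first $k$ entries of column $a$ of $X^{-1}$, and $q_b$ of the first $k$ entries of column $b$ of $Y^{-1}$. Let $\omega$ be a self-stress supported on $T$. Pad it with zeros to size $N\times N$, and write
\[
\omega=XZY^{\top}.
\]
By \eqref{eq:stress}, the first $k$ rows and the first $k$ columns of $Z=X^{-1}\omega\,(Y^{-1})^{\top}$ vanish. By triangularity, $Z_{ij}$ is a combination of the $\omega_{ab}$ with $a\ge i$ and $b\ge j$. So $Z$ is supported on $S$.

Suppose that $Z_{ij}\ne0$, so that $i,j>k$ and $(i,j)\in S$. Let $l=w^{-1}(j)$. By Lemma~\ref{lemma:pipes} we have $l>k$, and neither $(l,j)$ nor $(i,w(i))$ is in $S$. Since $S$ is a Ferrers diagram, this forces $i<l$ and $w(i)>j=w(l)$. By $(*)$, the pipes $i$ and $l$ meet at a cross $d$, and $(i,j)=(i_d,j_d)$.

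Hence $Z$ vanishes outside the positions $(i_d,j_d)$. No cross belongs to $T$, so for every cross $c$ we have
\[
0=\omega_{a_cb_c}=\sum_{i,j}x_{a_ci}\,Z_{ij}\,y_{b_cj}=\sum_d M_{cd}\,Z_{i_dj_d}.
\]
As $M$ is invertible, $Z=0$, and therefore $\omega=0$.
\end{proof}

\begin{example}
The reduced bipartization of the $2$-triangulation in \cite[Figure 1]{CR} is $S_2(7)$ without the cells $(2,2)$, $(2,3)$ and $(1,3)$. All three are crosses, and their pairs $(i_c,j_c)$ are $(3,4)$, $(3,3)$ and $(4,3)$. So
\[
M=\begin{pmatrix}
x_{23}y_{24}&x_{23}y_{23}&x_{24}y_{23}\\
x_{23}y_{34}&x_{23}y_{33}&x_{24}y_{33}\\
x_{13}y_{34}&x_{13}y_{33}&x_{14}y_{33}
\end{pmatrix},
\]
and $\det M=x_{23}y_{33}(x_{14}x_{23}-x_{13}x_{24})(y_{24}y_{33}-y_{23}y_{34})$.
\end{example}

\section{Realizability in the moment curve}\label{sec:real}

Now take $p_a=(1,t_a,\dots,t_a^{k-1})$ and $q_b=(1,t'_b,\dots,(t'_b)^{k-1})$, with increasing parameters on each side, as in \cite[Section 5]{CR}. The resulting hyperconnectivity matrix, with one row for each cell of $S_k(n)$, is $P_k(\bt)$. For it to realize $\OvAss{k}{n}$ as a fan, the rows of each $k$-triangulation must be independent. Moreover, modulo the span of the irrelevant rows, different faces must span cones with disjoint relative interiors.

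\begin{lemma}\label{lemma:sign}
If $P_k(\bt)$ realizes $\OvAss{k}{n}$ as a fan, then every nonzero self-stress supported on $S_k(n)$ is strictly positive or strictly negative on some $(k+1)$-crossing.
\end{lemma}

\begin{proof}
Otherwise the relevant edges in its positive support and those in its negative support are two disjoint faces. The self-stress gives a common point of the relative interiors of their cones, so both faces are empty. Then the irrelevant rows are dependent, which is impossible.
\end{proof}

For $a<b<c<d$ define the cross-ratio
\[
\rho(a,b,c,d):=\frac{(t_b-t_a)(t_d-t_c)}{(t_c-t_b)(t_d-t_a)},
\]
and define $\rho'$ in the same way from the parameters $t'$. Call a choice of rows $a_1<\dots<a_{k+2}$ and columns $b_1<\dots<b_{k+2}$ in $[n-k-1]$ \emph{admissible} if the corner $(a_{k+2},b_{k+2})$ is the only cell $(a_i,b_j)$ outside $S_k(n)$.

\begin{lemma}\label{lemma:ineq}
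Suppose that $P_k(\bt)$ realizes $\OvAss{k}{n}$ as a fan. Then every admissible choice satisfies the following.
\begin{enumerate}
\item If $i\ge1$ and $i+1<j<l\le k+1$, then
\[
\rho(a_i,a_j,a_l,a_{k+2})\,\rho'(b_{k+2-l},b_{k+3-j},b_{k+2-i},b_{k+2})>1.
\]
\item If $2\le i<j$ and $j+1<l\le k+1$, then
\[
\rho(a_i,a_j,a_l,a_{k+2})\,\rho'(b_{k+3-l},b_{k+2-j},b_{k+3-i},b_{k+2})<1.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the cells $I_r=(a_r,b_{k+2-r})$ and $O_r=(a_r,b_{k+3-r})$. A $(k+1)$-crossing within the chosen rows and columns avoids the last row or the last column. So, for some $0\le m\le k+1$, it is
\begin{equation}\label{eq:crossings}
\{O_1,\dots,O_m,I_{m+1},\dots,I_{k+1}\}
\quad\text{or}\quad
\{I_1,\dots,I_m,O_{m+2},\dots,O_{k+2}\}.
\end{equation}
Each of these sets meets the triple $\{I_i,O_j,I_l\}$ in case (1), and the triple $\{O_i,I_j,O_l\}$ in case (2). Each of them also contains $O_1$, or $O_{k+2}$, or all the $I_r$.

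Let $\tau=t_{a_{k+2}}$ and $\tau'=t'_{b_{k+2}}$. For $r,s\le k+1$, draw the cell $(a_r,b_s)$ at the point $(x_r,y_s)$ of the Cartesian plane, where $x_r=1/(\tau-t_{a_r})$ and $y_s=1/(\tau'-t'_{b_s})$. Both sequences increase, and
\[
\rho(a_i,a_j,a_l,a_{k+2})=\frac{x_j-x_i}{x_l-x_j},
\]
with a similar formula for $\rho'$. Thus (1) says that $O_j$ is strictly above the line $I_iI_l$, and (2) says that $I_j$ is strictly below the line $O_iO_l$.

If (1) fails, take the line $I_iI_l$. If (2) fails, take the line through $I_j$ parallel to $O_iO_l$. In both cases the line has an equation $f(x,y)=\alpha x+\beta y+\gamma=0$ with $\alpha,\beta>0$. Put
\begin{gather*}
F(t,t')=\alpha(\tau'-t')+\beta(\tau-t)+\gamma(\tau-t)(\tau'-t'),\\
\omega_{a_rb_s}=\frac{(-1)^{k+1}F(t_{a_r},t'_{b_s})}{\prod_{u\ne r}(t_{a_r}-t_{a_u})\prod_{v\ne s}(t'_{b_s}-t'_{b_v})}\qquad(r,s\in[k+2]),
\end{gather*}
and let $\omega$ be zero elsewhere. Divided differences on $k+2$ nodes annihilate polynomials of degree at most $k$, so $\omega$ satisfies \eqref{eq:stress}. It is supported on $S_k(n)$ because $F(\tau,\tau')=0$.

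This self-stress is positive at $O_1$ and $O_{k+2}$. It has the sign of $f$ at the other $O_r$, and the sign of $-f$ at the $I_r$. So it is nonpositive on our triple, and no set in \eqref{eq:crossings} is strictly positive. It vanishes at some $I_r$, so no such set is strictly negative either. This contradicts Lemma~\ref{lemma:sign}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nofan}]
The inequalities of Lemma~\ref{lemma:ineq}, taken together, are symmetric in $t$ and $t'$. If they hold for $n$, then they hold for $n-1$ after discarding $t_1$ and $t'_{n-k-1}$ and renumbering. So it is enough to contradict them for the smallest $n$ in the statement.

For $k=3$ and $n=12$ we use the same choice as \cite{CR}: rows $1,2,3,5,6$ and columns $3,4,5,6,7$. Part (1) with $(i,j,l)=(1,3,4)$ gives
\[
1<\rho(1,3,5,6)\,\rho'(3,5,6,7)<\frac{t_6-t_5}{t_5-t_3}\cdot\frac{t'_5-t'_3}{t'_6-t'_5}.
\]
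Exchanging $t$ and $t'$ inverts the right-hand side, a contradiction.

Now let $k\ge4$ and $n=2k+5$. The map $t\mapsto1/(t_{k+4}-t)$ preserves $\rho$, sends $t_{k+4}$ to infinity, and keeps the other parameters in order. After a further affine map we can assume
\[
(t_2,\,t_3,\,t_{k+1},\,t_{k+2},\,t_{k+3},\,t_{k+4})=(-A,\,0,\,1,\,1+B,\,1+C,\,\infty),
\]
with $A,B,C>0$. Define $A',B',C'$ likewise. We apply Lemma~\ref{lemma:ineq} three times:
\[
\begin{array}{c|c|c|c}
\text{rows}&\text{columns}&\text{part}&(i,j,l)\\ \hline
{[k+3]}\setminus\{4\}&[k+3]\setminus\{1\}&(1)&(1,3,k)\\
{[k+4]}\setminus\{1,k+2\}&[k+2]&(1)&(1,k,k+1)\\
{[k+1]}\cup\{k+4\}&[k+1]\cup\{k+4\}&(2)&(2,3,k+1)
\end{array}
\]
The results are
\begin{align*}
1&<\rho(1,3,k+1,k+3)\,\rho'(3,k+1,k+2,k+3)<C\,(1/B'-1/C'),\\
1&<\rho(2,k+1,k+3,k+4)\,\rho'(1,3,k+1,k+2)<(1+A)B'/C,\\
1&>\rho(2,3,k+1,k+4)\,\rho'(2,k-1,k+1,k+4)\ge AA'.
\end{align*}
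The first two give $1+C/C'<C/B'<1+A$, so $A>C/C'$. By symmetry $A'>C'/C$. Then $AA'>1$, which contradicts the third.
\end{proof}

\begin{remark}[The case $n=2k+4$]\label{rem:gap}
Theorem 5.6 of \cite{CR} asserts the inequality ``$>1$'' for both kinds of triple in Lemma~\ref{lemma:ineq}. The computation behind it \cite[Lemma 5.5]{CR} is carried out for the first kind, which is the only one when $k=3$. For $k\ge4$, the proof of \cite[Theorem 1.14]{CR} applies it to the edges $\{2,k+3\}$, $\{3,k+5\}$ and $\{k+1,2k+2\}$ of a $(2k+3)$-gon. These are $O_2$, $I_3$ and $O_{k+1}$, for which a fan requires the opposite inequality.

With the correct direction there is no contradiction for $(k,n)=(4,12)$. Take $t=t'=(-81,-54,-36,-24,-16,0,K)$ with $K$ large. An admissible choice has either $[6]$ on one side and a set containing $7$ on the other, or $[5]\cup\{7\}$ on both. As $K\to\infty$, the values of $\rho(a_i,a_j,a_l,a_6)$ are:
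\[
\begin{array}{c|ccccc}
ijl&134&245&135&145&235\\ \hline
{[6]}&10/9&10/9&4/9&38/27&4/15\\
\text{sets containing }7&\ge9/4&\ge5/4&\ge5/4&\ge19/8&\le5/4\\
{[5]}\cup\{7\}&15/4&15/4&9/4&57/8&9/10
\end{array}
\]
Part (1) of Lemma~\ref{lemma:ineq} pairs $134$ with $245$, and $135$ with $145$. Part (2) pairs $235$ with itself. So all the inequalities hold. We have not determined whether these parameters realize $\OvAss{4}{12}$ as a fan.
\end{remark}

\end{document}
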